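\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[algo2e]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\SetAlCapSkip{1em}

\title{Centers That Stay Put: Neighborhood Fairness\\ When Facilities Are Built in Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
	Jung, Kannan, and Lutz showed that among any $n$ individuals in a metric space, one can choose $k$ centers so that everyone has a center within twice her neighborhood radius, the radius of the smallest ball around her that holds $n/k$ individuals. These centers depend on $k$, but real facilities are built a few at a time and are hard to move. We determine how far the guarantee extends when one sequence of centers, chosen from a fixed population, must serve several values of $k$.

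	For general metric spaces and any set of values of $k$, we characterize, to within one center, the construction schedules that always allow the factor 2 to be kept. One explicit population is the worst case for all of these schedules. When every $k$ must be served, the optimal overhead is $e$: A deterministic polynomial-time algorithm achieves the factor 2 for each $k$ with its first $\lfloor ek\rfloor$ centers, and no smaller constant is possible, even with randomization. When only two values of $k$ must be served, the optimal overhead is $4/3$ for every factor in $[2,3)$, and the factor 3 needs no extra centers. Without extra centers, 3 is optimal even in the Euclidean plane.
\end{abstract}

\section{Introduction}
A county that needs fifty clinics is unlikely to build them all in one year. It builds ten, then five more when a bond measure passes, and it may never reach fifty. The early clinics stay where they are, and residents may live with each intermediate arrangement for a long time. A promise of fair access should therefore apply at every stage of construction.

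Jung, Kannan, and Lutz~\cite{JKL} proposed a notion of fair access that adapts to population density. Given a population $P$ of $n$ individuals and a \emph{budget} $k$, the \emph{neighborhood radius} $NR_k(x)$ is the smallest radius of a ball around $x$ that holds at least $n/k$ individuals. A set of centers is \emph{$\alpha$-fair for $k$} if every individual $x$ has a center within distance $\alpha\cdot NR_k(x)$. They proved that some $k$ centers are always 2-fair for $k$, and that 2 is optimal in general metric spaces. As they note, the upper bound also appears in the density nets of Chan, Dinitz, and Gupta~\cite{CDG}. Later work has combined this requirement with cost objectives~\cite{MV,CN,VY,DKM} and related it to priority $k$-center~\cite{BCCN} and to proportional representation~\cite{KP}. All of these papers select one set of centers for one set of radii.

Can the solutions for different budgets be nested? For the classical $k$-center objective, a single greedy order is a 2-approximation for all $k$ at once~\cite{Gonzalez}, and no incremental algorithm does better~\cite{Kozma}. One might hope that the 2-fairness theorem can be strengthened in the same way. We show that it cannot, and we measure what must be paid to keep the factor 2.

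A \emph{schedule} is a nondecreasing function $m$ from a finite set $K$ of budgets to the positive integers. It gives the number of centers we may build before the promise for budget $k$ comes due. We study the following problem.

\begin{description}
	\item[Incremental Fair $k$-Center:] Given $P$, a schedule $m$ on $K$, and a factor $\alpha$, find a sequence $s_1,s_2,\ldots$ of members of $P$ such that $\{s_1,\ldots,s_{m(k)}\}$ is $\alpha$-fair for $k$, for every $k\in K$.
\end{description}

The closest earlier work that we know of is by Chrobak, Kenyon, Noga, and Young~\cite{CKNY}, on the incremental medians problem of Mettu and Plaxton~\cite{MP}. They show that matching the optimal $k$-median cost for every $k$ takes $4k$ centers deterministically and $ek$ centers in expectation, and that both constants are tight. Their upper bounds concatenate solutions for geometrically increasing budgets, so they apply to our problem as well. Their lower bounds do not, and we will see that the deterministic barrier of 4 is absent here. In voting theory, Aziz et al.~\cite{ALPPR} showed that nested committees cannot always satisfy Rank-JR, an ordinal relative of neighborhood fairness. Individual fairness in hierarchical clustering has also been studied~\cite{MD}, under a different definition that does not involve centers.

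We prove the following results. In all of them, the population is fixed and known in advance, and centers are placed at the locations of individuals, as in~\cite{JKL}.

\begin{itemize}
\item In every metric space, a deterministic polynomial-time algorithm finds a sequence whose first $\lfloor ek\rfloor$ centers are 2-fair for $k$, for all $k$ (Corollary~\ref{cor:e}).
\item In general metric spaces, $e$ cannot be replaced by a smaller constant, even in expectation. Relaxing the fairness factor to $2+\epsilon$ saves at most $O(\sqrt{\epsilon})$ in this constant (Theorem~\ref{thm:e}).
\item Both bounds come from a characterization of schedules by one inequality per budget. If 2-fairness is always achievable on schedule $m$, then these inequalities have a solution. If they have a solution, then 2-fairness is always achievable on schedule $m+1$ (Corollary~\ref{cor:char}).
\item For two budgets in general metric spaces, the optimal constant is $4/3$ when $2\leq\alpha<3$, and it is 1 when $\alpha\geq 3$ (Theorem~\ref{thm:two}). Without extra centers, no factor below 3 can be guaranteed for two budgets, even in the Euclidean plane (Proposition~\ref{prop:plane}).
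\end{itemize}

\section{Defining Incremental Fairness}

A \emph{population} is a set $P$ of $n$ individuals located at points of a metric space $(X,d)$, where several individuals may share a location. Budgets are integers between 1 and $n$. The \emph{neighborhood} of $x\in P$ for budget $k$ is
\[\Gamma_k(x)=\{y\in P:d(x,y)\leq NR_k(x)\}\,,\]
so $|\Gamma_k(x)|\geq n/k$. For $\alpha\geq 1$, a set $S\subseteq P$ of any size is $\alpha$-fair for $k$ if $d(x,S)\leq\alpha\cdot NR_k(x)$ for all $x\in P$. Neighborhood radii do not increase with $k$, so such a set is also $\alpha$-fair for every smaller budget.

Let $m$ be a schedule on $K$, and let $M=m(\max K)$. We call the indices $1,\ldots,M$ \emph{slots}. A \emph{plan} puts an individual $s_i$ in each slot $i$, with repetition allowed. The plan is \emph{$\alpha$-fair on schedule $m$} if $\{s_1,\ldots,s_{m(k)}\}$ is $\alpha$-fair for each $k\in K$.

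\begin{example}[Doubling]
List a 2-fair solution for budget 1, then one for budget 2, then for $4,8,\ldots$, and finally for $n$. The promise for $k$ is kept once we finish the first solution whose budget is at least $k$, and this takes fewer than $4k$ centers. This is the deterministic strategy of~\cite{CKNY}. It takes no credit for a solution that is only partly built.
\end{example}

Our lower bounds all use populations of \emph{towns and farms}. Take a set $T$ of $N$ towns and a family of $F$ subsets of $T$. For each set $A$ in the family, create a farm $f_A$ and join it to every town in $A$ by an edge of some length $r_A$. Put one individual on each farm and $F$ individuals in each town, and use the shortest-path metric. Then $n=(N+1)F$, so
\begin{equation}\label{eq:radii}
NR_k(f_A)\leq r_A\ \text{ whenever }|A|\geq\frac{N+1}{k}\,,\qquad\text{and}\qquad NR_{N+1}(t)=0\ \text{ for every town }t\,.
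\end{equation}
A version of the standard set cover gap shows why we only consider $\alpha\geq 2$.

\begin{example}[Factors below 2]
Given $M$, take $N=2M+4$ towns, a farm for every set of $M+3$ towns, and edges of length 1. Every farm has $NR_2\leq 1$. Any $M$ centers miss at least $M+4$ towns, so at least $M+4$ farms have no center in an adjacent town. One of these farms is not itself a center, and its travel distance is at least 2. Thus, no fixed number of centers guarantees a factor below 2, even for the single budget $k=2$.
\end{example}

We now state the condition that governs 2-fairness. A \emph{labeling} gives each slot $i$ a label $\ell_i\in K$. The \emph{window} and the \emph{coverage} of a budget $k\in K$ are
\[W(k)=\{i\leq m(k):\ell_i\geq k\}\qquad\text{and}\qquad c(k)=\sum_{i\in W(k)}\frac{1}{\ell_i}\,.\]
We call the schedule $m$ \emph{admissible} if some labeling satisfies
\begin{equation}\label{eq:admissible}
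c(k)\geq 1-\frac1k\qquad\text{for all }k\in K\,,
\end{equation}
and \emph{strictly admissible} if some labeling satisfies all of these inequalities strictly.

Informally, a center with label $\ell$ is chosen for budget $\ell$. It accounts for a $1/\ell$ fraction of the population, and it stops being useful once the budget exceeds $\ell$. Condition~\eqref{eq:admissible} says that the centers that are already built and still useful leave at most a $1/k$ fraction unaccounted for. The condition makes no reference to a metric space.

\begin{example}[All budgets]\label{ex:all}
Let $K=\{1,\ldots,n\}$, $m(k)=\lfloor ek\rfloor$, and $\ell_i=\min\{i,n\}$. This schedule is strictly admissible, since
\[c(k)\geq\sum_{i=k}^{\lfloor ek\rfloor}\frac1i>\ln\frac{\lfloor ek\rfloor+1}{k}>1\,.\]
\end{example}

\begin{example}[Two budgets]\label{ex:two}
Let $K=\{k,k'\}$ with $k<k'$, and let $m(k)=\lfloor 4k/3\rfloor$ and $m(k')=\lfloor 4k'/3\rfloor$. Give the first $t=\lfloor k'/3\rfloor$ slots the label $k$ and the other $k'$ slots the label $k'$. Then $c(k')=1$. If $t\geq m(k)$, then $c(k)\geq 1$. Otherwise, using $t\geq(k'-2)/3$ and $m(k)\geq(4k-2)/3$,
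\[c(k)=t\left(\frac1k-\frac1{k'}\right)+\frac{m(k)}{k'}\geq\frac13\left(\frac{k'}{k}+\frac{4k}{k'}-1\right)-\frac{2}{3k}\geq 1-\frac{2}{3k}\,.\]
So this schedule is also strictly admissible.
\end{example}

\section{Theoretical Results}
We first show that strict admissibility suffices for 2-fairness on every population, and then that admissibility is necessary on one particular population. We finish by treating two budgets for every factor $\alpha\geq 2$.

\subsection{A 2-Fair Incremental Algorithm}
Our algorithm needs its labels in sorted order, which costs nothing.

\begin{proposition}\label{prop:sort}
	Every labeling can be changed into a nondecreasing one without decreasing any coverage.
\end{proposition}
\begin{proof}
	Let $\kappa_i=\min\{k\in K:m(k)\geq i\}$. A slot with $\ell_i<\kappa_i$ lies in no window, so we may raise its label to $\kappa_i$. Now $\ell_i\geq\kappa_i$ for all $i$. Suppose that $i<j$ and $\ell_i>\ell_j$, and swap these two labels. Both are at least $\kappa_j\geq\kappa_i$, so the property just established is preserved. The swap affects $c(k)$ only if $i\leq m(k)<j$. In that case $k<\kappa_j\leq\ell_j<\ell_i$, so the term $1/\ell_i$ is replaced by the larger term $1/\ell_j$. We can sort the labels by such swaps.
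\end{proof}

The algorithm \textsc{FairPlan} treats each pair $(x,k)\in P\times K$ as a \emph{request} with budget $k$, radius $NR_k(x)$, and neighborhood $\Gamma_k(x)$. Like the algorithms of~\cite{CDG,JKL}, it examines neighborhoods in order of increasing radius and looks for disjoint ones. But it handles all budgets in one pass, so it does not choose the centers in the order in which they will be built. A request that is not yet served on time takes the first empty slot of its window, as in hashing with linear probing~\cite{KW}. A stored request is never moved.

\begin{algorithm2e}[h]
\SetAlgoLined
start with slots $1,\ldots,M$ empty\\
\For{$(x,k)\in P\times K$, in nondecreasing order of $NR_k(x)$}{
	\eIf{$\Gamma_k(x)$ meets the neighborhood of a request stored in a slot $i\leq m(k)$}{
		skip $(x,k)$
	}{
		store $(x,k)$ in the first empty slot $i\in W(k)$, and set $s_i=x$
	}
}
choose $s_i\in P$ arbitrarily for each slot $i$ that is still empty\\
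\Return $s_1,\ldots,s_M$
\caption{$\textsc{FairPlan}(P,m,\ell)$}
\end{algorithm2e}

\begin{theorem}\label{thm:upper}
	If $m$ is strictly admissible, then every population in every metric space has a plan that is 2-fair on schedule $m$. Given a nondecreasing labeling that satisfies~\eqref{eq:admissible} strictly, \textsc{FairPlan} finds such a plan in time polynomial in $n$ and $M$.
\end{theorem}
\begin{proof}
	By Proposition~\ref{prop:sort}, it is enough to prove the second statement. The running time is clear. Suppose for now that the algorithm always finds an empty slot, and consider a request $(x,k)$. If it is stored, then $x$ is one of the first $m(k)$ centers. If it is skipped, then $\Gamma_k(x)$ meets $\Gamma_{k'}(y)$ for an earlier request $(y,k')$ stored in one of the first $m(k)$ slots, and
	\[d(x,y)\leq NR_k(x)+NR_{k'}(y)\leq 2\cdot NR_k(x)\,.\]
	So the plan is 2-fair on schedule $m$.

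	It remains to show that an empty slot always exists. The labels are sorted and $c(k)>0$, so each window is a nonempty interval $W(k)=[a(k),m(k)]$, where $a(k)=\min\{i:\ell_i\geq k\}$ is nondecreasing in $k$. Suppose that $R_0$ is the first request that is not skipped and finds its window full. Let $k_0$ be its budget, and let $i_0=m(k_0)+1$. For each occupied slot $i$, write $b_i$ for the budget of the request stored there, and note that $b_i\leq\ell_i$.

	We trace the overflow back through a chain of requests $R_0,R_1,\ldots$, with budgets $k_j$ and indices $i_j$, that have the following property:
	\begin{quote}
	$(*)$\quad $R_j$ is not skipped, and all slots in $I_j=[a(k_j),i_j-1]$ are occupied when $R_j$ is examined.
	\end{quote}
	This holds for $j=0$. If some slot in $I_j$ holds a request with budget less than $k_j$, let $R_{j+1}$ be a request of smallest budget in $I_j$. Let $k_{j+1}$ be its budget and $i_{j+1}$ its slot. Then $(*)$ holds for $j+1$, because $R_{j+1}$ took the first empty slot of its window. Also, $R_{j+1}$ was examined before $R_j$, and
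	\begin{equation}\label{eq:chain}
	a(k_{j+1})\leq a(k_j)\leq i_{j+1}<i_j\,,\qquad \ell_{i_{j+1}}\geq k_j\,.
	\end{equation}
	The budgets strictly decrease, so the chain ends at some $R_q$. By our choices, every request stored in $I_0\cup\cdots\cup I_q$ has budget at least $k_q$.

	Let $p$ be the largest index with $i_p>m(k_q)$; one exists because $i_0>m(k_0)\geq m(k_q)$. By~\eqref{eq:chain},
	\[I_p\cup\cdots\cup I_q=[a(k_q),i_p-1]\supseteq W(k_q)\,.\]
	Hence, when $R_p$ is examined, $W(k_q)$ is already filled with requests of budget at least $k_q$. These requests, together with $R_p$, have pairwise disjoint neighborhoods. Indeed, of any two of them, the later one has some budget $b\geq k_q$ and was not skipped, although the earlier one was stored in a slot $i\leq m(k_q)\leq m(b)$. Counting the individuals in these neighborhoods gives
	\[1\geq\frac{1}{k_p}+\sum_{i\in W(k_q)}\frac{1}{b_i}=\frac1{k_p}+c(k_q)+\sum_{i\in W(k_q)}\left(\frac1{b_i}-\frac1{\ell_i}\right)\,.\]
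	Every term of the last sum is nonnegative. The distinct slots $i_{p+1},\ldots,i_q$ lie in $W(k_q)$, and by~\eqref{eq:chain} the term for $i_j$ is at least $1/k_j-1/k_{j-1}$. These bounds add up to $1/k_q-1/k_p$. It follows that $1\geq c(k_q)+1/k_q$, which contradicts the strict form of~\eqref{eq:admissible}.
\end{proof}

The labeling in Example~\ref{ex:all} now gives our upper bound for all budgets.

\begin{corollary}\label{cor:e}
	For every population in every metric space, one can find in deterministic polynomial time a sequence whose first $\lfloor ek\rfloor$ centers are 2-fair for $k$, for all $1\leq k\leq n$.
\end{corollary}

\subsection{Lower Bounds}
We next construct a population on which every 2-fair plan gives rise to a solution of~\eqref{eq:admissible}. Edge lengths that shrink slightly as the budget grows, a device from~\cite{CKNY}, make a center chosen for one budget useless for larger ones. We create a farm for \emph{every} set of towns of the appropriate size, so that any large enough group of neglected towns belongs to a farm that is treated unfairly.

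Let $K=\{k_1<\cdots<k_L\}$, and assume that $h=k_L\geq 2$. The population $P_K$ has $N=h\cdot h!$ towns. For each $j$ and each set $A$ of exactly $N/k_j+1$ towns, it has a farm $f_A$ of \emph{level} $j$, whose edges have length
\[r_j=\frac32-\frac{j}{2L}\in\left[1,\frac32\right)\,.\]
(If $k_1=1$, there are no farms of level 1.) Any two towns share a farm, so the graph is connected. By~\eqref{eq:radii}, each farm $f_A$ of level $j$ has $NR_{k_j}(f_A)\leq r_j$.

\begin{theorem}\label{thm:lower}
	Let $m$ be any schedule on $K$, and let $\alpha\leq 2+\frac{1}{3|K|}$. If $P_K$ has a plan that is $\alpha$-fair on schedule $m$, then $m$ is admissible.
\end{theorem}
\begin{proof}
	Let $f_A$ be a farm of level $j$. We claim that every vertex within distance $\alpha r_j$ of $f_A$ is either a town in $A$ or a farm $f_B$ of level at least $j$ with $B\cap A\neq\emptyset$. A path from $f_A$ with three or more edges has length at least $r_j+2>\frac73r_j\geq\alpha r_j$. A path with at most two edges ends at a town in $A$ or at a farm $f_B$ with $B\cap A\neq\emptyset$. If that farm has level less than $j$, then the length of the path is at least
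	\[2r_j+\frac1{2L}>\left(2+\frac1{3L}\right)r_j\geq\alpha r_j\,.\]
	This proves the claim.

	Given the plan, we assign each slot $i$ a label $\ell_i$ and a set of towns $T_i$. If $s_i$ is on a farm $f_B$ of level $j$, let $\ell_i=k_j$ and $T_i=B$. If $s_i$ is in a town $t$, let $\ell_i=h$ and $T_i=\{t\}$. In both cases, with $\eta=h/N=1/h!$,
	\[|T_i|\leq\frac{N}{\ell_i}+1\leq(1+\eta)\frac{N}{\ell_i}\,.\]

	Fix $k=k_j$. Each farm of level $j$ has one of the first $m(k)$ centers within distance $\alpha r_j$. By the claim, $\bigcup_{i\in W(k)}T_i$ therefore meets every set of $N/k+1$ towns. This union thus omits at most $N/k$ towns, so
	\[(1+\eta)\,c(k)\geq 1-\frac1k\,.\]
	Hence $c(k)>1-1/k-\eta$. Both $c(k)$ and $1-1/k$ are integer multiples of $\eta$, so $c(k)\geq 1-1/k$.
\end{proof}

The conditions in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ only in strictness, and one center makes up the difference.

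\begin{corollary}\label{cor:char}
	For a schedule $m$ on a set $K$ with $\max K\geq 2$, each of the following statements implies the next.
	\begin{enumerate}
		\item Every population in every metric space has a 2-fair plan on schedule $m$.
		\item The population $P_K$ has a 2-fair plan on schedule $m$.
		\item The schedule $m$ is admissible.
		\item Every population in every metric space has a 2-fair plan on schedule $m+1$.
	\end{enumerate}
\end{corollary}
\begin{proof}
	The first implication is immediate, and the second is Theorem~\ref{thm:lower}. For the third, insert a new first slot with label $\max K$. This increases every coverage, so $m+1$ is strictly admissible and Theorem~\ref{thm:upper} applies.
\end{proof}

To show that Corollary~\ref{cor:e} is tight, we add up the inequalities~\eqref{eq:admissible} over a geometric progression of budgets. This step is a form of the duality argument for randomized online bidding in~\cite{CKNY}.

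\begin{theorem}\label{thm:e}
	Let $q\geq2$ and $D\geq 1$ be integers, and let $\alpha=2+\frac1{3q^2}$. There is a set $K$ of $q^2$ budgets, all at least $D$, with the following property. For every deterministic or random sequence of centers in $P_K$, there is a $k\in K$ such that the shortest prefix that is $\alpha$-fair for $k$ has expected length at least
	\[\frac{q-1}{q+1}\cdot ek\,.\]
\end{theorem}
\begin{proof}
	Let $L=q^2$ and $\rho=1+1/q$, and let $k_j=Dq^{L-j}(q+1)^j$ for $1\leq j\leq L$. Then $k_{j+1}=\rho k_j$ and $k_j\geq L$. Consider any admissible schedule $m$ on $K$, with a labeling that satisfies~\eqref{eq:admissible}. We have
	\begin{equation}\label{eq:sum}
	\sum_{j=1}^L c(k_j)\geq L-\sum_{j=1}^L\frac1{k_j}\geq q^2-1\,.
	\end{equation}

	For a slot $i$, let $j(i)=\min\{j:m(k_j)\geq i\}$. If $\ell_i<k_{j(i)}$, then $i$ lies in no window. Otherwise $\ell_i=\rho^uk_{j(i)}$ for some integer $u\geq 0$, and $i$ lies in exactly $u+1$ windows. It then contributes $(u+1)\rho^{-u}/k_{j(i)}$ to the left side of~\eqref{eq:sum}. Comparing consecutive values of $u$ shows that $(u+1)\rho^{-u}$ attains its maximum at $u=q$. Since $\rho^{q+1}\geq e$, this maximum is at most $(q+1)^2/(eq)$. Therefore
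	\[\frac1q\sum_{i=1}^M\frac{1}{k_{j(i)}}\geq\frac{q-1}{q+1}\cdot e\,.\]

	Now write
	\[\frac1{k_{j(i)}}=\frac1{k_L}+\sum_{j=j(i)}^{L-1}\left(\frac1{k_j}-\frac1{k_{j+1}}\right)=\frac1{k_L}+\frac1{q+1}\sum_{j=j(i)}^{L-1}\frac1{k_j}\,.\]
	Exactly $m(k_j)$ slots have $j(i)\leq j$, so every admissible schedule satisfies
	\begin{equation}\label{eq:average}
	\frac1q\cdot\frac{m(k_L)}{k_L}+\frac{1}{q(q+1)}\sum_{j=1}^{L-1}\frac{m(k_j)}{k_j}\geq\frac{q-1}{q+1}\cdot e\,.
	\end{equation}
	As $L-1=q^2-1$, the left side is a weighted average of the ratios $m(k_j)/k_j$.

	Given a sequence of centers in $P_K$, let $m(k)$ be the length of its shortest prefix that is $\alpha$-fair for $k$, or $\infty$ if there is none. We may assume that these lengths are finite with probability 1. Then $m$ is a schedule, it is admissible by Theorem~\ref{thm:lower}, and so it satisfies~\eqref{eq:average}. Taking expectations in~\eqref{eq:average} completes the proof.
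\end{proof}

Since $q$ and $D$ are arbitrary, $\beta k+o(k)$ centers cannot guarantee 2-fairness for all $k$ when $\beta<e$. For small $\epsilon>0$, taking $q=\lfloor 1/\sqrt{3\epsilon}\rfloor$ shows that $(2+\epsilon)$-fairness still requires $\beta\geq e-O(\sqrt\epsilon)$.

\subsection{A Single Expansion}
Suppose that the system will be expanded only once, and that both budgets are known. Let $\beta_2(\alpha)$ be the infimum of all $\beta$ such that, for every population in every metric space and every two budgets, some plan is $\alpha$-fair on the schedule $k\mapsto\lfloor\beta k\rfloor$. We determine this value for every $\alpha\geq 2$. The case $\alpha=3$ uses a matching to pick points from disjoint balls, in the manner of algorithms for matroid center~\cite{CLLW}.

\begin{theorem}\label{thm:two}
	We have $\beta_2(\alpha)=4/3$ for $2\leq\alpha<3$, and $\beta_2(\alpha)=1$ for $\alpha\geq 3$. Both values are attained by polynomial-time algorithms.
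\end{theorem}
\begin{proof}
	Example~\ref{ex:two} and Theorem~\ref{thm:upper} give $\beta_2(\alpha)\leq 4/3$ for all $\alpha\geq 2$. A population of $k$ distinct points has $NR_k=0$ everywhere and needs $k$ centers, so $\beta_2(\alpha)\geq 1$ for all $\alpha$.

	Let $\alpha<3$ and $k\geq 2$. Take $N=2k-1$ towns, a farm for every pair of towns, and edges of length 1. Consider a plan that is $\alpha$-fair on a schedule $m$ on $\{k,2k\}$. By~\eqref{eq:radii}, every town has $NR_{2k}=0$ and must receive a center, so at most $m(2k)-N$ slots are given to farms. Call a town \emph{touched} if one of the first $m(k)$ centers is in that town or on an adjacent farm. At most $m(k)+m(2k)-N$ towns are touched. If two towns were untouched, then the farm between them, which has $NR_k\leq 1$, would be at distance at least 3 from the first $m(k)$ centers. So at least $N-1$ towns are touched, and
	\[m(k)+m(2k)\geq 2N-1=4k-3\,.\]
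	Thus $3\beta k\geq 4k-3$ for every feasible $\beta$. Letting $k$ grow gives $\beta_2(\alpha)\geq 4/3$.

	It remains to achieve the factor 3 for any population and any budgets $k<k'$, with no extra centers. Examine the neighborhoods $\Gamma_k(x)$ in nondecreasing order of radius, and keep each one that is disjoint from those already kept. The resulting family $\mathcal F$ has at most $k$ members. Each $\Gamma_k(x)$ meets a member of $\mathcal F$ of no larger radius, and all of that member lies within distance $3\cdot NR_k(x)$ of $x$. So any set that meets every member of $\mathcal F$ is 3-fair for $k$. Define $\mathcal F'$ in the same way for $k'$, and let $\delta=k'-|\mathcal F'|\geq 0$.

	Suppose that the union of some $j$ members of $\mathcal F$ meets exactly $t$ members of $\mathcal F'$. The other members of $\mathcal F'$ are disjoint from this union, so
	\[j\cdot\frac nk+(|\mathcal F'|-t)\cdot\frac n{k'}\leq n\,.\]
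	Since $k<k'$, this gives $t\geq j-\delta$. By the defect form of Hall's theorem, all but at most $\delta$ members of $\mathcal F$ can be matched to distinct members of $\mathcal F'$ that they meet. List one individual from the intersection of each matched pair, then one from each unmatched member of $\mathcal F$, and then one from each unmatched member of $\mathcal F'$. The first $|\mathcal F|\leq k$ entries meet every member of $\mathcal F$. The whole list meets every member of $\mathcal F'$ and has length at most $|\mathcal F'|+\delta=k'$. Padding it to length $k'$ gives the required plan.
\end{proof}

The threshold at 3 does not depend on unusual metrics. Our last example uses the familiar encoding of vertex cover by evenly spaced points in the plane, as in~\cite{FG}. Like the lower bounds in~\cite{JKL}, it accumulates a rounding loss over several distant copies of one figure.

\begin{proposition}\label{prop:plane}
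	For every $\alpha<3$, there are a population in the Euclidean plane and a budget $k$ such that no plan is $\alpha$-fair on the schedule $m(k)=k$, $m(2k)=2k$.
\end{proposition}
\begin{proof}
	For an odd integer $g\geq 5$, take five regular $g$-gons of side length 2, at distance more than 3 from one another. Put a town of $5g$ individuals at each vertex and a farm with one individual at the midpoint of each side. Let $k=(5g+1)/2$. Then $n=2k\cdot 5g$, so every town has $NR_{2k}=0$ and every farm has $NR_k\leq 1$.

	Within its polygon, a farm is at distance at least $\sqrt{5+4\cos(2\pi/g)}$ from every town other than the endpoints of its side. It is at distance at least $4\cos^2(\pi/g)$ from every other farm except those on the two adjacent sides. Choose $g$ so large that both quantities exceed $\alpha$. A center in a town is then within distance $\alpha$ of at most two farms, and a center on a farm is within distance $\alpha$ of at most three.

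	In an $\alpha$-fair plan, all $5g=2k-1$ towns receive centers, so at most one center is on a farm. Now consider the first $k$ centers, which must come within distance $\alpha$ of every farm. Because $g$ is odd, a polygon with no center on a farm needs at least $(g+1)/2$ of them. A polygon with one center on a farm needs at least $(g-1)/2$. The total is at least $4(g+1)/2+(g-1)/2=k+1$, a contradiction.
\end{proof}

\section{Conclusion}
The 2-fairness theorem of Jung, Kannan, and Lutz cannot be made incremental for free. In general metric spaces, condition~\eqref{eq:admissible} describes its cost on any schedule to within one center. That cost is a factor of $4/3$ for one expansion and a factor of $e$ when every budget must be served.

For more than two budgets, our bounds are tight only as $\alpha$ approaches 2. We do not know the optimal overhead for a fixed $\alpha>2$, and in particular whether the factor 3 remains achievable without extra centers. The matching argument in Theorem~\ref{thm:two} does not extend directly to three families of neighborhoods.

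The population $P_K$ is very large and is not geographic. Proposition~\ref{prop:plane} shows that some extra centers are needed in the plane too, but the optimal overhead there may be well below $e$. Our lower bounds also rely on centers being placed at the locations of individuals, and allowing Steiner points might lower the cost.

Finally, we have held the population fixed while construction proceeds. Over the lifetime of a hospital or a school, people move, and it would be useful to know how much migration a fair plan can tolerate.

\end{document}
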